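# Donsker's Theorem and the Bootstrap on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a uniform central limit theorem, and its bootstrap counterpart, for the empirical process of observations indexed by the nodes of a network. The geometry of the network is unrestricted: degrees may be unbounded and neighborhoods may grow exponentially. The function class needs only a finite bracketing integral. The only condition on dependence is a weighted summability of $\beta$-mixing coefficients. Its exponent cannot be lowered, and on a path it reduces to the classical condition of Doukhan, Massart and Rio. The proof rests on a maximal inequality obtained without dividing the sample into blocks. The bootstrap uses data-dependent multipliers, and the same multipliers are valid for all admissible function classes. As applications we obtain uniform confidence bands and the consistency of the bootstrap for nonsmooth $M$-estimators.

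**Keywords.** Empirical process; Bracketing entropy; Maximal inequality; Wild bootstrap; Network dependent process; Absolute regularity.

## 1. Introduction

This paper develops limit theory and a bootstrap for the empirical process of network dependent observations. Kojevnikov, Marmer and Song (2021) prove a law of large numbers and a central limit theorem for the mean of such observations. Kojevnikov (2021) constructs a block bootstrap and a dependent wild bootstrap for smooth functions of the mean, and closes by asking for an extension to empirical processes and $M$-estimators. Such an extension is needed for confidence bands for a distribution function, and for estimators with nonsmooth criteria, such as quantile regression.

For time series the theory is well developed. Doukhan, Massart and Rio (1995, hereafter DMR) extend the bracketing theorem of Ossiander (1987) to absolutely regular sequences. The most widely used form of their result says that a class with a finite $L^p$ bracketing integral is Donsker if $\sum_s s^{2/(p-2)}\beta_s<\infty$. Block bootstraps for empirical processes are studied by Bühlmann (1995) and Radulović (1996).

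For networks, Sasaki (2025) proves a uniform law of large numbers, Sasaki and Zheng (2026) treat means of growing dimension, and Jiang et al. (2025) give limit theorems for sums without using a metric. Kojevnikov (2026) studies conditional bootstrap consistency in the abstract. We are not aware of an analogue of the DMR theorem for general networks, or of a bootstrap to accompany it.

The obstacle is that the time-series arguments rely on large blocks with negligible boundaries. Many networks have no such blocks; see Leung (2023) for the consequences for cluster-robust inference. The same obstacle limits the procedures of Kojevnikov (2021). They weight the covariance of two observations by the relative overlap of the balls around them, and require this overlap to tend to one. In a regular network of degree $d\ge3$, two adjacent balls whose union is a tree share less than a fraction $2/d$ of their nodes.

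We show that neither the limit theorem nor the bootstrap needs blocks. Theorem 3.3 extends the $L^p$ form of the DMR theorem to every network. Theorem 4.1 gives a bootstrap that is consistent under the same mixing and entropy conditions when the observations share a marginal law. Its tuning parameters can be chosen without reference to the network, the mixing rate or the function class.

The main new step is Proposition 3.1. We select a nearly maximizing function by exponential weights, and delete observations from these weights one at a time, in order of distance from a given node. The ingredients have precedents:

- Exponential weights are used to smooth maxima by Chernozhukov, Chetverikov and Kato (2013). Steinke and Ullman (2017) use their stability to bound maxima of independent sums.
- Deleting neighborhoods is standard in central limit theorems for random fields (Bolthausen, 1982; Dedecker, 1998).
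- Our covariance bounds are in the spirit of Rio (1993) and Viennet (1997).
- The chaining that follows Proposition 3.1 is Ossiander's.

Section 2 describes the setup. Section 3 contains the maximal inequalities and the uniform central limit theorem, and Section 4 presents the bootstrap. All proofs are in Appendices A and B.

## 2. The Setup

Let $G_n$ be a network with node set $N_n=\{1,\dots,n\}$ and distance $d_n$ taking values in $[0,\infty]$. It may be weighted. We observe $G_n$ and random elements $Y_{n,i}$, $i\in N_n$, of a Polish space $\mathcal Y$. For $A\subset N_n$ write $Y_{n,A}=(Y_{n,i})_{i\in A}$.

As in Kojevnikov (2021), there may be a common shock $\mathcal C$ with respect to which $d_n$ is measurable. In that case all laws below are regular conditional laws given $\mathcal C$. If the assumptions hold for almost every realization of the shock, then so do the conclusions. We suppress $\mathcal C$ from the notation.

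For random elements $U$ and $V$, let
$$\beta(U,V)=\sup_B\big|P_{(U,V)}(B)-(P_U\otimes P_V)(B)\big|.$$

**Definition 2.1.** Set $\beta_{n,0}=1$. For $s\in(0,\infty]$ let
$$\beta_{n,s}=\max_{A\subset N_n,\ 1\le|A|\le2}\ \beta\big(Y_{n,A},\,Y_{n,\{j:\,d_n(j,A)\ge s\}}\big).$$

Thus we compare one or two observations with everything far from them. No condition is placed on the dependence between two large sets.

Fix $p\in(2,\infty)$ and put $\kappa=2/(p-2)$. Let
$$r_{ij}=|\{l\in N_n: d_n(i,l)\le d_n(i,j)\}|$$
be the size of the smallest ball around $i$ that contains $j$, and define
$$\Lambda_n=\frac1n\sum_{i,j\in N_n}r_{ij}^{\kappa}\,\beta_{n,d_n(i,j)}.$$
The diagonal terms give $\Lambda_n\ge1$.

**Assumption 2.1.** $\sup_n\Lambda_n<\infty$.

This is our only condition involving the network. It restricts averages of ball sizes, not their maxima. If distances are integers, balls of radius $s$ have at most $D(s)$ nodes, and distinct components are independent, it is implied by
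$$\sup_n\sum_{s\ge0}D(s)^{p/(p-2)}\beta_{n,s}<\infty. \tag{2.1}$$

**Example 2.1 (time series).** Let $G_n$ be a path and let $\beta_s$ be the usual coefficient between past and future. The set $A$ and the nodes at distance at least $s$ from it form at most five consecutive groups, separated by gaps of at least $s$. The joint law of $m$ such groups is within $(m-1)\beta_s$ of the product of their laws. The triangle inequality gives $\beta_{n,s}\le7\beta_s$. Hence Assumption 2.1 follows from the DMR condition $\sum_s s^{2/(p-2)}\beta_s<\infty$.

**Example 2.2 (locally determined outcomes).** Suppose the nodes carry independent shocks. Suppose also that, except with probability $\epsilon_t$, each $Y_{n,j}$ equals a function of the shocks at distance less than $t$ from $j$. Apply this with $t=s/2$ on $A$ and with $t=d_n(j,A)/2$ at distant nodes $j$. The two groups of approximations use disjoint shocks, so
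$$\beta_{n,s}\le4\epsilon_{s/2}+2\max_A\sum_{j:\,d_n(j,A)\ge s}\epsilon_{d_n(j,A)/2}.$$

**Example 2.3 (network autoregression).** On an unweighted network let $\varepsilon=(I-\rho W)^{-1}u$. Here $u$ is standard normal, $|\rho|<1$, and $W$ is symmetric, supported on the edges and of norm at most one. The covariance matrix $\sum_{k\ge0}(k+1)\rho^kW^k$ has eigenvalues at least $1/4$. Canonical correlations between sets at distance $s$ are therefore at most $4\sum_{k\ge s}(k+1)|\rho|^k$. Pinsker's inequality gives $\beta_{n,s}=O(s|\rho|^s)$ for any $Y_{n,i}=\phi_i(\varepsilon_i)$.

Let $P_{n,i}$ be the law of $Y_{n,i}$, and write
$$\bar P_n=\frac1n\sum_iP_{n,i},\qquad \mathbb P_n=\frac1n\sum_i\delta_{Y_{n,i}},\qquad \mathbb G_n=\sqrt n(\mathbb P_n-\bar P_n).$$
Throughout, $P$ is a finite measure with $\bar P_n\le P$ for all $n$, and $\|\cdot\|$ is the norm of $L^p(P)$. When the observations are identically distributed, $P$ is their common law.

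For a class $\mathcal F$ of measurable real functions, let $N_{[\,]}(\epsilon)$ be the least number of brackets $[l,u]$, with $l,u\in L^p(P)$ and $\|u-l\|\le\epsilon$, that cover $\mathcal F$. Put
$$H(\epsilon)=1+\log N_{[\,]}(\epsilon),\qquad J(\delta)=\int_0^\delta\sqrt{H(\epsilon)}\,d\epsilon.$$

**Assumption 2.2.** $J(1)<\infty$.

Under this assumption $\mathcal F$ has an envelope $F\in L^p(P)$. Expectations and probabilities of possibly nonmeasurable quantities are outer ones. The letter $C$ denotes constants that depend only on $p$.

**Remark.** We use mixing in place of the $\psi$-weak dependence of Kojevnikov (2021), because the latter cannot support a theorem for general measurable functions. Let the $Y_{n,i}$ be uniform on $[0,1]$ with independent binary digits, except that digit number $k_n=\lceil n^{1/5}\rceil$ is common to all nodes. Each observation is within $2^{-k_n}$ of the corresponding member of an i.i.d. sample. The array is therefore $\psi$-weakly dependent with coefficients $2^{-k_n}$ on any network. Yet the bounded function $f(y)=\sum_kk^{-2}\,\mathrm{digit}_k(y)$ has $|\mathbb G_nf|\to\infty$ in probability.

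## 3. Uniform Central Limit Theorem

We begin with two finite-sample inequalities. They hold on every network and do not require Assumption 2.1.

**Proposition 3.1.** *Let $H\ge1$ and $\delta>0$. Let $\mathcal G$ be a set of at most $e^H$ functions satisfying $\|g\|\le\delta$ and $|g|\le\delta(n/H)^{1/(2p-2)}$. Then*
$$\mathsf E\max_{g\in\mathcal G}|\mathbb G_ng|\le C\delta\sqrt{\Lambda_nH}.$$

**Theorem 3.2.** *Suppose that Assumption 2.2 holds. For $\delta>0$ let $M_n(\delta)=\delta\{n/(2H(\delta/2))\}^{1/(2p-2)}$. Then*
$$\mathsf E\sup_{\substack{f,g\in\mathcal F\\ \|f-g\|\le\delta}}|\mathbb G_n(f-g)|\le C\sqrt{\Lambda_n}\,J(\delta)+C\delta^{1-p}\sqrt{H(\delta/2)}\;P\big[F^p1\{2F>M_n(\delta)\}\big].$$

For fixed $\delta$ the last term is bounded and tends to zero. The network thus affects the usual modulus of continuity only through the factor $\sqrt{\Lambda_n}$.

Let $\Sigma_n(f,g)=\operatorname{Cov}(\mathbb G_nf,\mathbb G_ng)$. The networks $G_n$ may be unrelated to each other, so we do not require $\Sigma_n$ to converge. Let $\mathrm{BL}$ be the set of real functions on $\ell^\infty(\mathcal F)$ that are bounded by one and have Lipschitz constant at most one.

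**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold. Then there are centered Gaussian processes $\mathbb Z_n$ on $\mathcal F$, with covariance $\Sigma_n$ and bounded, uniformly continuous paths, such that*
$$\sup_{h\in\mathrm{BL}}\big|\mathsf Eh(\mathbb G_n)-\mathsf Eh(\mathbb Z_n)\big|\to0.$$
*If $\Sigma_n$ converges pointwise, then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process.*

By Example 2.1, this contains the DMR result quoted in the introduction.

For another case, suppose that $\mathcal F$ is bounded and has polynomial $L^1(P)$ bracketing numbers, as the indicators of orthants in $\mathbb R^v$ do. Then Assumption 2.2 holds for every $p$. If $D(s)=O(\gamma^s)$ in (2.1), it suffices that $\sup_n\beta_{n,s}=O(\rho^s)$ for some $\rho<1/\gamma$. This is the same inequality that makes the covariance bounds for a single bounded function summable, and it does not depend on the complexity of the class.

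The exponent $\kappa$ is optimal, even for one function.

**Proposition 3.4.** *Let $0\le\kappa'<2/(p-2)$. There are networks of sizes tending to infinity, observations with a fixed common law $P$, and a function $f\in L^p(P)$ with the following properties: Assumption 2.1 holds with $\kappa'$ in place of $\kappa$, and $\mathbb G_nf$ is not tight.*

## 4. Bootstrap of the Empirical Process

In this section all observations have the same law $P$, as in the smooth function model of Kojevnikov (2021).

A wild bootstrap whose multipliers are independent of the data corresponds to a positive semi-definite HAC kernel. We instead start from a truncated kernel, which need not be positive semi-definite, and restore positivity on the sample space. The multipliers then depend on the data.

For an integer $\ell\ge1$ let
$$\mathcal M_\ell=\{(i,j)\in N_n^2:\ r_{ij}\vee r_{ji}\le\ell\}$$
be the set of mutual near neighbors. Let $\mathcal A_n=\{A_1,\dots,A_{K_n}\}$ be a nonrandom Borel partition of $\mathcal Y$. Write $e(y)=(1\{y\in A_a\})_{a\le K_n}$, $\hat\nu=\mathbb P_ne$ and $\tau=n^{-1/4}$.

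**Step 1.** Compute the network HAC matrix of the cell indicators,
$$\hat\Gamma=\frac1n\sum_{(i,j)\in\mathcal M_{\ell_n}}(e(Y_{n,i})-\hat\nu)(e(Y_{n,j})-\hat\nu)^\top.$$

**Step 2.** Let $\hat D$ be diagonal with $\hat D_{aa}=\tau+\sum_b|\hat\Gamma_{ab}|$. Set
$$\hat\Gamma^+=\hat D^{1/2}\big(\hat D^{-1/2}\hat\Gamma\hat D^{-1/2}\big)_+\hat D^{1/2},$$
where $(\cdot)_+$ replaces negative eigenvalues by zero.

**Step 3.** Given the data, draw $Z\sim N(0,\hat\Gamma^+)$. If $Y_{n,i}\in A_a$, put
$$W_{n,i}=\frac{Z_a}{\sqrt n\,(\hat\nu_a+\tau)}.$$

Let $\bar W_n$ be the average multiplier. The bootstrap measure and the bootstrap process are
$$\mathbb P_n^*=\frac1n\sum_i(1+W_{n,i}-\bar W_n)\delta_{Y_{n,i}},$$
$$\mathbb G_n^*f=\sqrt n(\mathbb P_n^*-\mathbb P_n)f=\frac1{\sqrt n}\sum_iW_{n,i}\big(f(Y_{n,i})-\mathbb P_nf\big).$$

Removing negative eigenvalues is a familiar repair of a HAC matrix (Kojevnikov, 2021, Appendix B; Sasaki and Zheng, 2026). The rescaling by $\hat D$ is what lets us control the repair in infinite dimension. It guarantees $\hat\Gamma^+\preceq\hat D$, and this yields tightness with no condition linking the number of cells to the truncation bias.

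**Assumption 4.1.**

(a) $P_{n,i}=P$ for all $n$ and $i$.

(b) Each $\mathcal A_{n+1}$ refines $\mathcal A_n$, and together the partitions generate the Borel $\sigma$-field.

(c) $\ell_n\to\infty$, $K_n=o(n^{1/4})$ and $K_n\ell_n^2=O(\sqrt n)$.

For example, $K_n$ and $\ell_n$ may both be of order $n^{1/6}$. Let $\mathsf E^*$ denote expectation given the data.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold. Then, for every class $\mathcal F$ satisfying Assumption 2.2,*
$$\sup_{h\in\mathrm{BL}}\big|\mathsf E^*h(\mathbb G_n^*)-\mathsf Eh(\mathbb G_n)\big|\to0\quad\text{in probability}.$$
*Moreover $\max_i|W_{n,i}|=O_P(n^{-1/4})$, so $\mathbb P_n^*$ is a probability measure with probability tending to one.*

For finite $\mathcal F$ this gives a bootstrap of the mean with no condition on the overlap of neighborhoods. Positivity of the weights ensures that a convex criterion remains convex after resampling.

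In the next two results, the suprema and estimators are assumed measurable.

**Corollary 4.2.** *Suppose that Assumptions 2.1, 2.2 and 4.1 hold, and that $\liminf_n\sup_{f\in\mathcal F}\Sigma_n(f,f)>0$. For $\alpha\in(0,1)$ let $c_n^*$ be the conditional $(1-\alpha)$-quantile of $\sup_{\mathcal F}|\mathbb G_n^*f|$. Then*
$$\Pr\big(|\mathbb P_nf-Pf|\le c_n^*/\sqrt n\ \text{ for all }f\in\mathcal F\big)\to1-\alpha.$$

**Corollary 4.3.** *Suppose that Assumptions 2.1 and 4.1 hold. Let $m_\theta:\mathcal Y\to\mathbb R^w$, $\theta\in\Theta\subset\mathbb R^w$, be functions whose coordinates form a class satisfying Assumption 2.2. Suppose that, for an interior point $\theta_0$:*

*(a) $Pm_{\theta_0}=0$ and $\inf_{|\theta-\theta_0|\ge\epsilon}|Pm_\theta|>0$ for all $\epsilon>0$;*

*(b) $\theta\mapsto Pm_\theta$ has a nonsingular derivative $V$ at $\theta_0$;*

*(c) $m_\theta\to m_{\theta_0}$ in $L^p(P)$ as $\theta\to\theta_0$.*

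*If $\mathbb P_nm_{\hat\theta}$ and $\mathbb P_n^*m_{\hat\theta^*}$ are $o_P(n^{-1/2})$, then*
$$\sqrt n(\hat\theta-\theta_0)=-V^{-1}\mathbb G_nm_{\theta_0}+o_P(1),\qquad \sqrt n(\hat\theta^*-\hat\theta)=-V^{-1}\mathbb G_n^*m_{\theta_0}+o_P(1).$$
*The bounded Lipschitz distance between the law of the first vector and the conditional law of the second tends to zero in probability.*

The functions $m_\theta$ need not be continuous in $\theta$, and $V$ need not be estimated.

## 5. Conclusion

A single summability condition, of the same form as in time series, yields the bracketing Donsker theorem on every network. With a common marginal law, the same condition yields a consistent bootstrap for empirical processes and nonsmooth $M$-estimators.

Three questions remain. Our bootstrap result is of first order, and we have not optimized $K_n$ and $\ell_n$. Heterogeneous marginals are allowed in Section 3 but not in Section 4. Finally, processes that are $\psi$-weakly dependent but not mixing will need additional regularity of the function class, as the remark in Section 2 shows.

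## Appendix A. Proofs of the Main Results

We write $Y_i=Y_{n,i}$, $P_i=P_{n,i}$, and
$$\beta_{ij}=\beta_{n,d_n(i,j)},\qquad t_{ij}=(r_{ij}\vee r_{ji})^\kappa.$$
For each $i$, list the nodes as $j_i(1)=i,j_i(2),\dots,j_i(n)$ in order of nondecreasing distance from $i$. By Definition 2.1,
$$\beta\big(Y_i,(Y_{j_i(m)})_{m\ge l}\big)\le\beta_{i,j_i(l)}. \tag{A.1}$$
Put $\bar\beta(l)=n^{-1}\sum_i\beta_{i,j_i(l)}$ for $l\le n$, and $\bar\beta(l)=0$ for $l>n$. Lemmas B.1–B.5 are proved in Appendix B and do not depend on the results of this appendix.

**Proof of Proposition 3.1.** By scaling, take $\delta=1$. If $H>n$, then $|g|\le1$ and $|\mathbb G_ng|\le2\sqrt H$. So assume $H\le n$. Adjoin the functions $-g$ to $\mathcal G$. Then $\log|\mathcal G|\le2H$, and the absolute value may be dropped. Set
$$M=(n\Lambda_n/H)^{1/(2p-2)}\ge1,\qquad k=\lfloor M^{p-2}\rfloor,\qquad\lambda=M^{1-p}.$$
Then $|g|\le M$. Using Lemma B.1(c) for the last relation, we have
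$$\lambda kM\le1,\qquad H/\lambda=\lambda n\Lambda_n=\sqrt{n\Lambda_nH},\qquad\bar\beta(k+1)\le C\Lambda_nM^{-p}. \tag{A.2}$$

Let $X_i=(g(Y_i)-P_ig)_{g\in\mathcal G}$ and $S=\sum_iX_i$. For $x\in\mathbb R^{\mathcal G}$, let $\pi(x)$ be the probability vector with $\pi_g(x)\propto e^{\lambda x_g}$. The quantity $\log\sum_ge^{\lambda x_g}$ equals $\lambda\langle\pi(x),x\rangle$ plus the entropy of $\pi(x)$. Hence
$$\max_gx_g\le\langle\pi(x),x\rangle+\lambda^{-1}\log|\mathcal G|. \tag{A.3}$$
By (A.2) and (A.3), it suffices to show that
$$\sum_i\mathsf E\langle\pi(S),X_i\rangle\le C\lambda n\Lambda_n. \tag{A.4}$$

Put $S_{i,l}=\sum_{m\ge l}X_{j_i(m)}$, which is zero for $l>n$. Since $S_{i,1}=S$,
$$\pi(S)=\pi(S_{i,k+1})+\sum_{l\le k\wedge n}\big\{\pi(S_{i,l})-\pi(S_{i,l+1})\big\}. \tag{A.5}$$

*The first term of (A.5).* The variable $\langle\pi(S_{i,k+1}),X_i\rangle$ is bounded by $2M$. It has mean zero if $Y_i$ is replaced by an independent copy. By (A.1), Lemma B.2 and (A.2),
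$$\sum_i|\mathsf E\langle\pi(S_{i,k+1}),X_i\rangle|\le4Mn\bar\beta(k+1)\le C\lambda n\Lambda_n.$$

*The remaining terms.* Fix $i$ and $l\le k\wedge n$. Let $j=j_i(l)$ and $\pi^u=\pi(S_{i,l+1}+uX_j)$. Differentiating in $u$ gives
$$\langle\pi(S_{i,l})-\pi(S_{i,l+1}),X_i\rangle=\lambda\Phi_{ij}(X_i),\qquad\Phi_{ij}(x)=\int_0^1\operatorname{Cov}_{\pi^u}(x,X_j)\,du,$$
where the covariance is taken over the index $g$. The random linear form $\Phi_{ij}$ depends only on $(Y_{j_i(m)})_{m\ge l}$. If $X_i'$ is a copy of $X_i$ independent of the sample, then $\mathsf E\Phi_{ij}(X_i')=0$.

The argument of $\pi^u$ differs from $S$ by at most $2kM$ in each coordinate. By (A.2), $\pi_g^u\le e^4\pi_g(S)$. Also,
$$|\operatorname{Cov}_{\pi^u}(x,X_j)|\le\frac12\sum_g\pi_g^u(x_g^2+X_{j,g}^2).$$
Jensen's inequality therefore gives, for $t\ge0$,
$$(|\Phi_{ij}(x)|-t)_+\le\frac{e^4}2\sum_g\pi_g(S)\big\{(x_g^2-t)_++(X_{j,g}^2-t)_+\big\}.$$
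Apply Lemma B.2 with $t=t_{ij}$, and use (A.1):
$$|\mathsf E\Phi_{ij}(X_i)|\le2t_{ij}\beta_{ij}+e^4\,\mathsf E\sum_g\pi_g(S)\Big\{(X_{i,g}^2-t_{ij})_++\mathsf E(X_{i,g}^2-t_{ij})_++(X_{j,g}^2-t_{ij})_+\Big\}.$$

The weights $\pi(S)$ on the right do not depend on $i$ or $j$, and all terms are nonnegative. We may therefore sum the right side over all pairs $(i,j)$. By Lemma B.1(a,b), the sum is at most
$$4n\Lambda_n+e^4\,\mathsf E\max_g\sum_i\big(2|X_{i,g}|^p+\mathsf E|X_{i,g}|^p\big)\le4n\Lambda_n+Cn\Big(1+\mathsf E\max_g\mathbb P_n|g|^p\Big).$$
Finally, Lemma B.5, applied to the functions $|g|^p\le M^p$, and (A.2) give
$$\mathsf E\max_g\mathbb P_n|g|^p\le e^2+2M^{2p-2}H/n+2eM^p\bar\beta(k+1)\le C\Lambda_n.$$
This proves (A.4). ∎

**Proof of Theorem 3.2.** We use chaining with adaptive truncation, arranged as in van der Vaart (1998, Lemma 19.34). Let $\delta_q=2^{-q}\delta$ and $H_q=\sum_{m=0}^qH(\delta_m)$. Then
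$$\sum_{q\ge0}\delta_q\sqrt{H_{q+1}}\le4\sum_{m\ge0}\delta_m\sqrt{H(\delta_m)}\le8J(\delta). \tag{A.6}$$

Take minimal bracket covers at the scales $\delta_q$, truncated to $[-F,F]$. Making them disjoint and intersecting them gives nested partitions of $\mathcal F$, the $q$th having at most $e^{H_q}$ cells. Let $f_q$ be a fixed member of the $q$th cell of $f$. Let $\Delta_q=\Delta_q(f)$ be the pointwise minimum of the widths of the brackets that define this cell. Then $\|\Delta_q\|\le\delta_q$ and $\Delta_{q+1}\le\Delta_q\le2F$. Any two members of the cell differ by at most $\Delta_q$.

Set $M_q=\delta_q(n/H_{q+1})^{1/(2p-2)}$, $I_{-1}=1$, and
$$I_q=1\{\Delta_m\le M_m\text{ for all }m\le q\},\qquad I_q'=I_{q-1}-I_q.$$
For every $Q\ge1$,
$$f-f_0=\sum_{q=0}^Q(f-f_q)I_q'+\sum_{q=1}^Q(f_q-f_{q-1})I_{q-1}+(f-f_Q)I_Q.$$
We bound the terms in turn, using $|\mathbb G_nh|\le|\mathbb G_n\bar h|+2\sqrt n\bar P_n\bar h$ whenever $|h|\le\bar h$.

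For $q\ge1$, the functions $(f_q-f_{q-1})I_{q-1}$ and $\Delta_qI_q'$ are bounded by $M_{q-1}$ and have norm at most $\delta_{q-1}$. As $f$ varies, each ranges over at most $e^{H_q}$ functions. Proposition 3.1 bounds both expected maxima by $C\delta_{q-1}\sqrt{\Lambda_nH_q}$. In addition,
$$\sqrt n\bar P_n(\Delta_qI_q')\le\sqrt n\,\delta_q^pM_q^{1-p}=\delta_q\sqrt{H_{q+1}}.$$

The last term is dominated by $\Delta_QI_Q\le M_Q$. It contributes at most $C\delta_Q\sqrt{\Lambda_nH_{Q+1}}+2\sqrt n\delta_Q$, which vanishes as $Q\to\infty$.

The term with $q=0$ is dominated by $2F1\{2F>M_0\}$. It contributes at most
$$R:=4\sqrt n\,P[F1\{2F>M_0\}]\le C\delta^{1-p}\sqrt{H_1}\,P[F^p1\{2F>M_0\}].$$
By (A.6), we conclude that $\mathsf E\sup_f|\mathbb G_n(f-f_0)|\le C\sqrt{\Lambda_n}J(\delta)+R$.

If $\|f-g\|\le\delta$, then $\|f_0-g_0\|\le3\delta$. There are at most $e^{2H_0}\le e^{H_1}$ such differences. Split each according to whether $2F\le M_0$. Proposition 3.1 then bounds the expected maximum of $|\mathbb G_n(f_0-g_0)|$ by $C\delta\sqrt{\Lambda_nH_1}+R$. The theorem follows from (A.6) and $H_1\le2H(\delta/2)$. ∎

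**Proof of Theorem 3.3.** We first show that, for every $f\in L^p(P)$ and $z\in\mathbb R$,
$$\mathsf Ee^{\mathrm iz\mathbb G_nf}-e^{-z^2\Sigma_n(f,f)/2}\to0. \tag{A.7}$$
By Lemma B.3, the density of bounded functions and scaling, we may assume $|f|\le1/2$. Let $X_i=f(Y_i)-P_if$, $S=\mathbb G_nf$, and $S_{i,l}=n^{-1/2}\sum_{m\ge l}X_{j_i(m)}$. Since $\mathsf EX_i=0$,
$$\mathsf E[Se^{\mathrm izS}]=\frac1{\sqrt n}\sum_i\sum_{l=1}^n\mathsf E\big[X_i(e^{\mathrm izS_{i,l}}-e^{\mathrm izS_{i,l+1}})\big].$$

Take $\ell=\lceil n^{1/5}\rceil$ and write $j=j_i(l)$. By (A.1) and Lemma B.2, each expectation on the right has modulus at most $2|z|\beta_{ij}/\sqrt n$. By Lemma B.1(d), the pairs outside $\mathcal M_\ell$ contribute $O(|z|\ell^{-\kappa})$.

There are at most $n\ell$ pairs in $\mathcal M_\ell$. For each of them $l\le r_{ij}\le\ell$, so
$$\big|e^{\mathrm izS_{i,l}}-e^{\mathrm izS_{i,l+1}}-\mathrm izn^{-1/2}X_je^{\mathrm izS}\big|\le z^2\ell/n.$$
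With $U_n=n^{-1}\sum_{(i,j)\in\mathcal M_\ell}X_iX_j$, it follows that
$$\mathsf E[Se^{\mathrm izS}]=\mathrm iz\,\mathsf E[U_ne^{\mathrm izS}]+O\big(|z|\ell^{-\kappa}+z^2\ell^2/\sqrt n\big).$$

Lemmas B.1(d), B.2 and B.4 give $\mathsf E|U_n-\Sigma_n(f,f)|\to0$. Thus $\varphi_n(z)=\mathsf Ee^{\mathrm izS}$ satisfies
$$\varphi_n'(z)+z\Sigma_n(f,f)\varphi_n(z)\to0$$
locally uniformly. The variances are bounded, so integration gives (A.7). Apply (A.7) to linear combinations and pass to subsequences along which the covariances converge. This shows that corresponding finite-dimensional laws of $\mathbb G_n$ and $\mathbb Z_n$ are at bounded Lipschitz distance $o(1)$.

Next we use Dudley's inequality (van der Vaart and Wellner, 1996, Corollary 2.2.8). A centered Gaussian process $\mathbb Z$ on $\mathcal F$ with $\operatorname{Var}(\mathbb Zf-\mathbb Zg)\le L\|f-g\|^2$ has a version satisfying
$$\mathsf E\sup_{\|f-g\|\le\delta}|\mathbb Zf-\mathbb Zg|\le C\sqrt L\,J(\delta)\qquad\text{for all }\delta>0. \tag{A.8}$$
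By Lemma B.3, this applies to $\mathbb Z_n$ with $L=C\Lambda_n$. Since $\mathcal F$ is totally bounded, the paths have the stated properties and the sequence $(\mathbb Z_n)$ is tight.

Let $\Pi:\mathcal F\to\mathcal F$ have finite range and satisfy $\|f-\Pi f\|\le\delta$. Replace the processes by $\mathbb G_n\circ\Pi$ and $\mathbb Z_n\circ\Pi$. By Theorem 3.2 and (A.8), this changes the expectations of any $h\in\mathrm{BL}$ by at most $C\sqrt{\Lambda_n}J(\delta)+o(1)$. Let $n\to\infty$ and then $\delta\to0$ to obtain the first assertion. The second follows from the tightness of $(\mathbb Z_n)$. ∎

**Proof of Proposition 3.4.** Choose $p'>p$ with $\kappa'<2/(p'-2)$. Let $P$ be uniform on $(0,1)$ and let $f(y)=y^{-1/p'}$, so that $f\in L^p(P)$.

For $m\ge2$ put $\epsilon=m^{-1-\kappa'}$. Let the network consist of $\lceil1/\epsilon\rceil$ disjoint, independent cliques of size $m$. With probability $\epsilon$ a clique is *exceptional*, and all its observations equal one uniform draw from $(0,\epsilon)$. Otherwise its observations are i.i.d. uniform on $(\epsilon,1)$. Every observation has law $P$.

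Let $|A|\le2$. Replace the observations in $A$ that lie in exceptional cliques by fresh uniform draws from $(\epsilon,1)$. This changes $Y_A$ with probability at most $2\epsilon$, and makes it independent of the other observations. Hence $\beta_{n,1}\le4\epsilon$, while $\beta_{n,s}=0$ for $s>1$. The sum defining $\Lambda_n$, with exponent $\kappa'$, is at most $1+4m^{1+\kappa'}\epsilon=5$.

With probability tending to $1/e$, no clique is exceptional. Conditionally on this event the $f(Y_i)$ are i.i.d. with bounded variance. Their mean is below $Pf$ by at least $\epsilon^{1-1/p'}-\epsilon Pf$. Our choice of $p'$ gives
$$n\epsilon^{2-2/p'}\ge m^{1-(1+\kappa')(1-2/p')}\to\infty.$$
Thus $\mathbb G_nf\to-\infty$ in probability conditionally on this event. ∎

**Proof of Theorem 4.1.** Both processes vanish on constants, and centering at most doubles the size of a bracket. So assume $Pf=0$ on $\mathcal F$. Write $K=K_n$, $\ell=\ell_n$ and $\nu=Pe$. For matrices, $|\cdot|_1$ is the sum of the absolute entries and $|\cdot|_F$ is the Frobenius norm. Define
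$$\Gamma^{ij}=\operatorname{Cov}(e(Y_i),e(Y_j)),\qquad\Gamma=\frac1n\sum_{i,j}\Gamma^{ij},\qquad\Gamma^\circ=\frac1n\sum_{(i,j)\in\mathcal M_\ell}\Gamma^{ij}.$$
The matrix $\Gamma=\operatorname{Var}(\sqrt n\hat\nu)$ is positive semi-definite, and
$$|\Gamma^{ij}|_1\le2\beta_{ij},\qquad\sum_b|\Gamma^{ij}_{ab}|\le2\nu_a. \tag{A.9}$$

*Step 1: the HAC matrix.* Lemma B.4, applied to the diagonal $\mathcal M_1$, gives $|\hat\nu-\nu|=O_P(n^{-1/2})$ in Euclidean norm. Replacing $\hat\nu$ by $\nu$ in $\hat\Gamma$ changes it by at most $C\ell|\hat\nu-\nu|$ in Frobenius norm. Lemma B.4, applied to the matrices $\frac12(e(Y_i)-\nu)(e(Y_j)-\nu)^\top$, then yields
$$|\hat\Gamma-\Gamma^\circ|_F=O_P(\ell/\sqrt n). \tag{A.10}$$
By (A.9), Lemma B.1(d) and Assumption 4.1(c),
$$|\hat\Gamma-\Gamma|_1\le K|\hat\Gamma-\Gamma^\circ|_F+4\Lambda_n\ell^{-\kappa}=o_P(1). \tag{A.11}$$
Also $|\Gamma|_1\le2\Lambda_n$ and $K\tau\to0$, so $\operatorname{tr}\hat D=O_P(1)$.

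The matrix $\hat D^{-1}\hat\Gamma$ has absolute row sums at most one. It is similar to the symmetric matrix $B=\hat D^{-1/2}\hat\Gamma\hat D^{-1/2}$, whose spectrum therefore lies in $[-1,1]$. Hence $\hat\Gamma^+\preceq\hat D$ and $\mathsf E^*|Z|^2\le\operatorname{tr}\hat D$. This gives
$$\max_i|W_{n,i}|\le|Z|/(\tau\sqrt n)=O_P(n^{-1/4}).$$

*Step 2: the repair is negligible on bounded vectors.* We claim that
$$\sup_{|x|_\infty\le1}|x^\top(\hat\Gamma^+-\Gamma)x|=o_P(1). \tag{A.12}$$
Fix $\epsilon\in(0,1)$. There is a polynomial $\chi$ such that
$$(-u)_+\le\epsilon-u\chi(u)^2\qquad\text{for all }u\in[-1,1].$$
Indeed, take the continuous function that equals one on $[-1,0]$, decreases linearly to zero at $\epsilon/2$, and vanishes afterwards. It satisfies the inequality with $\epsilon/2$ in place of $\epsilon$, and Weierstrass' theorem supplies $\chi$. Let $c_\chi$ be the sum of the absolute values of the coefficients of $\chi$.

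For $|x|_\infty\le1$, put $v=\hat D^{1/2}x$ and $y=\chi(\hat D^{-1}\hat\Gamma)x$. The row-sum bound gives $|y|_\infty\le c_\chi$, and $\hat D^{1/2}y=\chi(B)v$. By the spectral theorem,
$$0\le x^\top(\hat\Gamma^+-\hat\Gamma)x=v^\top(-B)_+v\le\epsilon|v|^2-y^\top\hat\Gamma y.$$
Since $y^\top\Gamma y\ge0$, the right side is at most $\epsilon\operatorname{tr}\hat D+c_\chi^2|\hat\Gamma-\Gamma|_1$. Now (A.12) follows from (A.11), because $\epsilon$ is arbitrary.

*Step 3: a Gaussian process with controlled increments.* For $f\in L^p(P)$ define
$$x_a(f)=\frac{P(f1_{A_a})}{\nu_a+\tau},\qquad\hat x_a(f)=\frac{P(f1_{A_a})}{\hat\nu_a+\tau},\qquad\tilde{\mathbb G}_nf=Z^\top\hat x(f).$$
Since $|\hat\nu-\nu|/\tau=o_P(1)$, we have $\hat x_a(f)=(1+o_P(1))x_a(f)$, uniformly in $a$ and $f$. Let $V_n^*(f)=\hat x(f)^\top\hat\Gamma^+\hat x(f)$ be the conditional variance of $\tilde{\mathbb G}_nf$. We show that
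$$V_n^*(f)\le L_n\|f\|^2\quad\text{for all }f\in L^p(P),\qquad\text{with }L_n=O_P(1). \tag{A.13}$$

Take $\|f\|\le1$ and write $x=x(f)$. Jensen's inequality gives $\sum_a\nu_a|x_a|^p\le1$. The Cauchy–Schwarz inequality gives $\tau\sum_ax_a^2\le Pf^2\le1$. By (A.10) and $K\ell^2=O(\sqrt n)$, uniformly in $a$,
$$\hat D_{aa}\le\sum_b|\Gamma^\circ_{ab}|+\tau+\sqrt K|\hat\Gamma-\Gamma^\circ|_F=\sum_b|\Gamma^\circ_{ab}|+O_P(\tau).$$
Using $x_a^2\le t_{ij}+(x_a^2-t_{ij})_+$, (A.9) and Lemma B.1(a,b), we find
$$\sum_{a,b}|\Gamma^\circ_{ab}|x_a^2\le\frac2n\sum_{i,j}\Big\{t_{ij}\beta_{ij}+\sum_a\nu_a(x_a^2-t_{ij})_+\Big\}\le4\Lambda_n+2.$$
Together with $\hat\Gamma^+\preceq\hat D$, these bounds prove (A.13).

*Step 4: the law of $\tilde{\mathbb G}_n$.* Let $f$ be bounded, and put $T_nf=\sum_ax_a(f)1_{A_a}$. Since $|x(f)|_\infty\le\sup|f|$, (A.12) and $|\Gamma|_1\le2\Lambda_n$ give
$$V_n^*(f)=x(f)^\top\Gamma x(f)+o_P(1)=\Sigma_n(T_nf,T_nf)+o_P(1).$$
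The conditional expectation $P(f\mid\mathcal A_n)$ tends to $f$ in $L^p(P)$ by martingale convergence. Moreover,
$$\|P(f\mid\mathcal A_n)-T_nf\|^p\le\sup|f|^p\sum_a\frac{\nu_a\tau}{\nu_a+\tau}\le K\tau\sup|f|^p\to0.$$
Lemma B.3 now yields $V_n^*(f)-\Sigma_n(f,f)=o_P(1)$.

The square roots of both quadratic forms are seminorms bounded by $O_P(1)\|f\|$. The convergence therefore extends to all $f\in L^p(P)$, and by polarization to covariances. Given the data, $\tilde{\mathbb G}_n$ is centered Gaussian and satisfies (A.8) with $L=L_n$. The finite-net argument in the proof of Theorem 3.3 gives
$$\sup_{h\in\mathrm{BL}}|\mathsf E^*h(\tilde{\mathbb G}_n)-\mathsf Eh(\mathbb Z_n)|=o_P(1). \tag{A.14}$$

*Step 5: comparison with $\mathbb G_n^*$.* For $f\in\mathcal F$,
$$\mathbb G_n^*f-\tilde{\mathbb G}_nf=\frac1{\sqrt n}\sum_a\frac{Z_a}{\hat\nu_a+\tau}\big\{\mathbb G_n(f1_{A_a})-\hat\nu_a\mathbb G_nf\big\}.$$
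For any Borel set $A$, the class $\{f1_A:f\in\mathcal F\}\cup\{0\}$ has envelope $F$ and bracketing numbers at most $N_{[\,]}+1$. Theorem 3.2 with $\delta=1+\|F\|$ shows that $\mathsf E\sup_f|\mathbb G_n(f1_A)|$ is bounded uniformly in $n$ and $A$. Since $\mathsf E^*|Z_a|\le(\operatorname{tr}\hat D)^{1/2}$,
$$\mathsf E^*\sup_{f\in\mathcal F}|\mathbb G_n^*f-\tilde{\mathbb G}_nf|=O_P\Big(\frac K{\tau\sqrt n}\Big)=o_P(1). \tag{A.15}$$
The theorem follows from (A.14), (A.15) and Theorem 3.3. ∎

**Proof of Corollary 4.2.** By Lemma B.3 and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\Sigma_n$ converges uniformly on $\mathcal F^2$. Along it, Theorems 3.3 and 4.1 show that $\sup|\mathbb G_n|$ converges weakly to $\sup|\mathbb Z|$, and that $\sup|\mathbb G_n^*|$ does so conditionally in probability. Here $\mathbb Z$ is a nonzero, tight, centered Gaussian process.

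The law of $\sup|\mathbb Z|$ can have an atom only at the lower end of its support (Tsirelson, 1975). For a tight centered Gaussian process this end is zero, and it is not an atom because some variance is positive. The common limit thus has a continuous distribution function. The coverage statement follows from van der Vaart (1998, Lemma 23.3). ∎

**Proof of Corollary 4.3.** Let $(\mathbb H_n,\tilde\theta)$ be either $(\mathbb G_n,\hat\theta)$ or $(\mathbb G_n+\mathbb G_n^*,\hat\theta^*)$. In both cases
$$\sqrt nPm_{\tilde\theta}=-\mathbb H_nm_{\tilde\theta}+o_P(1).$$
By Theorem 3.2, Lemma B.3, (A.8), (A.13) and (A.15), the process $\mathbb H_n$ is bounded in probability and asymptotically equicontinuous for $\|\cdot\|$.

Boundedness and (a) give $\tilde\theta\to\theta_0$ in probability. Equicontinuity and (c) then give $\mathbb H_nm_{\tilde\theta}=\mathbb H_nm_{\theta_0}+o_P(1)$. By (b),
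$$\sqrt n(\tilde\theta-\theta_0)=-V^{-1}\mathbb H_nm_{\theta_0}+o_P(1).$$
Subtract the two expansions and apply Theorem 4.1. ∎

## Appendix B. Auxiliary Results

We keep the notation introduced at the start of Appendix A.

**Lemma B.1.**

*(a) $\sum_{i,j}t_{ij}\beta_{ij}\le2n\Lambda_n$.*

*(b) $\sum_j(x^2-t_{ij})_+\le|x|^p$ for all $i$ and all real $x$.*

*(c) $\bar\beta(l)\le C\Lambda_nl^{-p/(p-2)}$ for all $l\ge1$.*

*(d) Each node has at most $\ell$ partners in $\mathcal M_\ell$, and $\sum_{(i,j)\notin\mathcal M_\ell}\beta_{ij}\le2n\Lambda_n\ell^{-\kappa}$.*

*Proof.* Part (a) follows from $t_{ij}\le r_{ij}^\kappa+r_{ji}^\kappa$ and $\beta_{ij}=\beta_{ji}$.

For $u\ge0$, the set $\{j:r_{ij}\le u\}$ has at most $u$ elements, because it lies in the ball through its farthest member. So at most $|x|^{2/\kappa}=|x|^{p-2}$ terms in (b) are nonzero, and each is at most $x^2$. The same count gives the first claim in (d). The second claim follows from (a), since $t_{ij}>\ell^\kappa$ outside $\mathcal M_\ell$.

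For (c), note that $r_{i,j_i(m)}\ge m$ and that $\bar\beta$ is nonincreasing. Hence $\bar\beta(l)\sum_{m\le l}m^\kappa\le\Lambda_n$. Finally, $1+\kappa=p/(p-2)$. ∎

**Lemma B.2.** *Let $U'$ be a copy of $U$ independent of $(U,V)$. Let $\Phi$ be a real or complex function such that $\Phi(U,V)$ and $\Phi(U',V)$ are integrable. Then for $t\ge0$,*
$$|\mathsf E\Phi(U,V)-\mathsf E\Phi(U',V)|\le2t\beta(U,V)+\mathsf E(|\Phi(U,V)|-t)_++\mathsf E(|\Phi(U',V)|-t)_+.$$

*Proof.* Write $\Phi$ as the sum of a function of modulus at most $t$ and a function of modulus $(|\Phi|-t)_+$. The difference of the two laws has total variation norm $2\beta(U,V)$. ∎

**Lemma B.3.** *$\Sigma_n(f,f)\le C\Lambda_n\|f\|^2$ for all $f\in L^p(P)$.*

*Proof.* Let $\|f\|\le1$ and $X_i=f(Y_i)-P_if$. Lemma B.2, the bound $|xy|\le(x^2+y^2)/2$ and convexity give
$$|\mathsf EX_iX_j|\le2t_{ij}\beta_{ij}+\mathsf E(X_i^2-t_{ij})_++\mathsf E(X_j^2-t_{ij})_+.$$
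By Lemma B.1(a,b), the sum over $i$ and $j$ is at most $4n\Lambda_n+2\sum_i\mathsf E|X_i|^p\le Cn\Lambda_n$. ∎

**Lemma B.4.** *Let $\xi_{ij}$ be a function of $(Y_i,Y_j)$ with values in the unit ball of a Euclidean space. Then*
$$\mathsf E\Big|\frac1n\sum_{(i,j)\in\mathcal M_\ell}(\xi_{ij}-\mathsf E\xi_{ij})\Big|^2\le\frac{8\ell^2\Lambda_n}n.$$

*Proof.* The distance between $\{i,j\}$ and $\{k,l\}$ is one of the four pairwise distances. By Definition 2.1 and Lemma B.2 with $t=1$,
$$|\mathsf E\langle\xi_{ij},\xi_{kl}\rangle-\langle\mathsf E\xi_{ij},\mathsf E\xi_{kl}\rangle|\le2(\beta_{ik}+\beta_{il}+\beta_{jk}+\beta_{jl}).$$
Each node has at most $\ell$ partners. So each of the four coefficients sums, over $(i,j)$ and $(k,l)$ in $\mathcal M_\ell$, to at most $\ell^2n\Lambda_n$. ∎

**Lemma B.5.** *Let $\Psi$ be a finite set of functions with $0\le\phi\le b$ and $\bar P_n\phi\le1$, where $b>0$. For every integer $k\ge1$,*
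$$\mathsf E\max_{\phi\in\Psi}\mathbb P_n\phi\le e^2+\frac{bk\log|\Psi|}n+2eb\,\bar\beta(k+1).$$

*Proof.* Let $\pi$ be the probability vector on $\Psi$ with $\pi_\phi\propto\exp\{\sum_j\phi(Y_j)/(bk)\}$. The entropy of $\pi$ is at most $\log|\Psi|$, so, as in (A.3),
$$\max_\phi\mathbb P_n\phi\le\frac1n\sum_i\sum_\phi\pi_\phi\phi(Y_i)+\frac{bk\log|\Psi|}n.$$

Let $\pi^{(i)}$ be defined in the same way, omitting the nodes $j_i(1),\dots,j_i(k\wedge n)$. Every exponent decreases by an amount in $[0,1]$, so $e^{-1}\le\pi_\phi/\pi^{(i)}_\phi\le e$. By (A.1) and Lemma B.2,
$$\begin{aligned}
\frac1n\sum_i\mathsf E\sum_\phi\pi_\phi\phi(Y_i)
&\le\frac en\sum_i\mathsf E\sum_\phi\pi^{(i)}_\phi P_i\phi+2eb\,\bar\beta(k+1)\\
&\le e^2\,\mathsf E\sum_\phi\pi_\phi\bar P_n\phi+2eb\,\bar\beta(k+1).
\end{aligned}$$
Since $\bar P_n\phi\le1$, the lemma follows. ∎
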